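# A Logarithmic Limit on Damping by Local Energy Buffers in Linearized Hybrid AC/DC Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much damping a hybrid AC/DC system can obtain from converters that hold no power reserve. The system is linearized, AC lines are lossless, and every bus has rotating inertia. The converters at a bus may store and release at most a fraction $\mu<1$ of its kinetic energy swing. Damping is measured by the $\mathscr H_\infty$ gain from load disturbances to frequency differences, scaled to an effective damping ratio $\zeta$. On a uniform $d$-dimensional lattice of $n$ buses, the best value over all local linear time-invariant controls is $\zeta\sim\pi d(\sqrt{1+\mu}-\sqrt{1-\mu})/(2\log n)$. The controls may be heterogeneous, non-passive, and of any order. Conversely, every connected $n$-bus network admits passive local controls with $\zeta\ge c_0\mu/\log n$, where $c_0$ is an absolute constant. DC transmission with freely chosen conductances removes the limit: with a DC terminal at every bus, $2n$ DC lines give $\zeta\ge c_0$ on every network. On lattices, size-independent damping is possible if and only if a fixed fraction of the buses are terminals.

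## I. Introduction

A growing share of the equipment in bulk power systems cannot change its power output in steady state. Examples are renewables at their maximum power point (MPP), STATCOMs, synchronous condensers, and HVDC converters. Grid-forming controls such as dual-port control [2] let these units respond to oscillations by drawing on the energy in their DC-link capacitors. Saba and Groß [1] gave frequency domain conditions under which hybrid AC/DC systems with such marginally stable buses are stable for every AC topology. A single bus with a responsive resource can suffice. Their theorem states that an $\mathscr H_\infty$ norm is finite. It leaves open how large this norm is, and hence whether a large system built from such units can be well damped.

Related work on power systems falls into three groups.

- Decentralized certificates [3]–[5] establish stability for large families of networks.
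- Performance studies compute synchronization costs [6] or damping ratios [7] for prescribed controls.
- Fundamental limits have been derived for HVDC modulation between asynchronous areas [8], for synchronization recovery [9], and for storage at a point of connection [10].

To our knowledge, none of these works finds the best damping that all local controls with limited stored energy can achieve on a large network.

Size-dependent limits are better understood for vehicle formations. Spatially invariant controls with relative measurements lose coherence in low dimensions [11], and integral constraints force string instability for classes of heterogeneous controls [12]. Heterogeneity can also improve scaling laws [13], so a limit for identical controls need not hold in general. The closest precedent for our result comes from seismology. In a homogeneous causal medium, a constant quality factor forces the wave speed to vary logarithmically with frequency [14], and a band of relaxation processes realizes this behavior [15]. That argument uses a dispersion relation, which a network with a different controller at every bus does not have.

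This work establishes the limit for networks and shows that it is attained. First, we bound the damping of any system that contains a uniform lattice region without DC terminals. The bound holds for all local linear time-invariant controls with bounded buffers, whatever is connected outside the region. Second, we construct passive controls and DC networks that match the bound, including its constant, on lattices without terminals and on chains and square lattices with terminals. Third, we show that no network is worse than a chain by more than a constant factor. The controls for this last result are obtained from the entropy of a diffusion on the AC graph.

Sections II and III introduce the model and the damping measure. Section IV states the main results, Section V applies them to common networks and controls, and Section VI concludes. The theorems are proved in the Appendix.

## II. Review of Power System Models

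### A. AC and DC Transmission

We use the small-signal models of [1]. The AC network is a connected graph on $n\ge2$ buses with lossless lines of susceptance $b_{ij}>0$ and constant voltage magnitudes. If $L$ is its Laplacian and $\omega$ is the vector of frequency deviations, the AC power injections are $\frac1sL\omega$. A set $\mathcal S$ of buses, called *terminals*, may also be connected to DC networks. The DC power injections are $L_{\rm dc}v$, where $L_{\rm dc}$ is the conductance Laplacian and $v$ collects the DC voltage deviations.

### B. Machines, Converters, and Controls

Bus $i$ represents a plant or an area with inertia $M_i>0$, and $M=\operatorname{diag}(M_i)$. It also hosts a converter with DC-link capacitance $C_i$ and control $\omega_i=k_i(s)v_i$. Without a responsive resource, the machine and the converter together absorb the power $sM_im_i(s)\omega_i$, where

$$m_i(s)=1+\frac{C_i}{M_ik_i(s)}. \tag{1}$$

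We call $m_i$ the *relative inertia* of the bus. A terminal may have a second converter for the DC network, whose capacitor adds a term of the same form to (1). If the terminal converters use the controls $K(s)$, the DC injections are $Z(s)\omega$ with $Z=L_{\rm dc}K^{-1}$. In particular, a common constant gain makes $Z$ a constant Laplacian.

## III. Interconnected System Model

### A. Closed-Loop Transfer Function

Let $m=\operatorname{diag}(m_i)$. The transfer function from $-P_{\rm dist}$ to $\omega$ is

$$H(s)=\Big(sMm(s)+Z(s)+\frac1sL\Big)^{-1}. \tag{2}$$

This is the representation of [1], with a machine and a converter sharing each bus.

### B. Effective Damping Ratio

We measure oscillations by $\sum b_{ij}|\omega_i-\omega_j|^2$ and disturbances by $\sum|P_{{\rm dist},i}|^2/M_i$. The corresponding gain and the *effective damping ratio* are

$$Q=\sup_{\Re s>0}\sigma_{\max}\big(L^{1/2}H(s)M^{1/2}\big),\qquad \zeta=\frac1{2Q}, \tag{3}$$

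with $\zeta=0$ if $Q=\infty$. A decoupled mode with natural frequency $\nu_0$ and damping ratio $\zeta_0$ contributes $\nu_0s/(s^2+2\zeta_0\nu_0s+\nu_0^2)$, whose peak is $1/(2\zeta_0)$. For modal damping, $\zeta$ is therefore the smallest damping ratio. It ignores the drift of the common frequency, which only reserves can stop, and it does not depend on the units of time and power.

Let $\nu_{\max}^2$ be the largest eigenvalue of $M^{-1}L$ and $\nu_\emptyset^2$ its smallest nonzero eigenvalue. For $\mathcal S\neq\emptyset$, let $\nu_{\mathcal S}^2$ be the minimum of $u^*Lu/u^*Mu$ over all $u\neq0$ that vanish on $\mathcal S$. Thus $\nu_{\mathcal S}$ is the lowest natural frequency with the terminals held fixed. We set $\nu_{\mathcal S}=\infty$ if every bus is a terminal.

## IV. Damping Analysis

### A. Conditions on the Controls

Fix $\mu\in(0,1)$ and define

$$c_\pm=\sqrt{1\pm\mu},\qquad \Delta=c_+-c_-\in[\mu,\sqrt2\mu].$$

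**Condition 1 (Bounded energy buffers).** Every $m_i$ is real rational, and $|m_i(s)-1|\le\mu$ for $\Re s\ge0$.

**Condition 2 (Terminals).** $Z$ is real rational, and $Z_{ij}=0$ unless $i,j\in\mathcal S$.

Condition 1 is a quantitative form of the requirement $k_i^{-1}\in\mathscr H_\infty$ in [1]. The deviation of the stored energy is $C_iv_i$, and that of the kinetic energy is $M_i\omega_i$. The condition bounds the gain from the second to the first by $\mu$, and so limits the DC voltage excursions. Condition 2 covers all DC networks. It also allows the terminals to have unlimited reserves and to be controlled centrally.

A *design* is a pair $(m,Z)$ that satisfies both conditions and for which (2) is defined. We call it *passive* if $Z$ is a constant Laplacian and every $m_i$ is a positive constant plus finitely many terms $w/(1+\tau s)$ with $w\ge0$ and $\tau>0$. Each such term is the contribution of a proportional-derivative (PD) dual-port control. The passive designs constructed below have no closed-loop pole with $\Re s\ge0$ except at the origin.

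### B. A Limit for All Local Controls

A $d$-dimensional *block* of radius $\ell$ is a set of buses indexed by $\{x\in\mathbb Z^d:|x|_\infty\le\ell\}$ with equal inertias, in which nearest neighbors are joined by lines of equal susceptance. Other lines may be attached only where $|x|_\infty=\ell$.

**Theorem 1 (Logarithmic limit).** *For all $\mu\in(0,1)$, $d\ge1$, and $\theta>\Delta$, there is an $\ell_0$ with the following property. If the network contains a $d$-dimensional block of radius $\ell\ge\ell_0$ without terminals, then every design satisfies*

$$\zeta\le\frac{\pi\theta}{2\log\ell}. \tag{4}$$

The bound has a physical interpretation. Disturbances cross the block as electromechanical waves, and the buffers can vary the normalized inverse wave speed only between $c_-$ and $c_+$. By causality, maintaining the damping ratio $\zeta$ uses up $2\zeta/\pi$ of this range per unit of logarithmic frequency. The block carries waves over about $\log\ell$ such units. Theorem 1 shows that this accounting survives every attempt to tune the buses individually.

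### C. Designs that Attain the Limit

**Theorem 2 (Matching designs).** *For all $\mu\in(0,1)$ and $0<\theta<\Delta$, there is a $\kappa_0$ with the following property. For every connected network, every terminal set $\mathcal S$, and every $\kappa\ge\max\{\kappa_0,\nu_{\max}/\nu_{\mathcal S}\}$, there is a passive design with at most $2|\mathcal S|$ DC lines and*

$$\zeta\ge\frac{\pi\theta}{2\log\kappa}. \tag{5}$$

*All buses have the same relative inertia, which depends on the network only through $\nu_{\max}$ and $\kappa$.*

The buffers damp the band between $\nu_{\mathcal S}$ and $\nu_{\max}$, using a variant of the absorption band of [15]. They add inertia at low frequencies and subtract it at high frequencies. The DC network damps all slower oscillations. It is a sparse approximation [16] of the square-root damping known from elastic systems [17].

A few very strong or very weak lines can make $\nu_{\max}/\nu_\emptyset$ arbitrarily large. The next result does not depend on this ratio.

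**Theorem 3 (Arbitrary networks).** *There is an absolute constant $c_0>0$ such that the following holds for all $\mu\in(0,1)$ and all connected networks with $n\ge2$ buses, whatever their inertias and susceptances.*

1. *Without terminals, some passive design satisfies $\zeta\ge c_0\mu/\log n$.*
2. *If every bus is a terminal, some passive design with at most $2n$ DC lines satisfies $\zeta\ge c_0$.*

The design in part 1 is given by (20). Each bus assigns to the time constant $\tau$ a share of its buffer proportional to the entropy that a diffusion started at that bus produces between the times $\tau^2$ and $4\tau^2$. After a truncation, the total entropy is $O(\log n)$, which keeps every bus within its budget. The tuning uses the network data, but the controls use only local measurements. In part 2 the buffers may be arbitrarily small, since the DC lines move energy between buses.

## V. Application to Common Networks and Controls

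### A. Corridors and Meshed Grids

Consider the uniform $d$-dimensional cubic lattice with $n$ buses. Let $\zeta^\star$ be the supremum of $\zeta$ over all designs and all placements of at most $r\le n$ terminals.

**Corollary 1.** *Fix $\mu$ and $d$. If $r=0$ or $d\le2$, then*

$$\zeta^\star=\Big(\frac{\pi d}2+o(1)\Big)\frac{\sqrt{1+\mu}-\sqrt{1-\mu}}{\log\big(n/(r+1)\big)}\qquad\text{as }\frac n{r+1}\to\infty.$$

*For every $d$, $\zeta^\star$ stays bounded away from zero along a sequence of lattices if and only if $n/(r+1)$ stays bounded.*

*Proof.* Normalize inertias and susceptances to one, so that $\nu_{\max}\le2\sqrt d$. Put $\lambda=(n/(r+1))^{1/d}$. Cut each axis into $\lfloor r^{1/d}\rfloor+1$ nearly equal parts. There are more than $r$ cells, so one has no terminal. It contains a block of radius at least $\lambda/4-2$, and Theorem 1 gives the upper bounds.

For the lower bounds we apply Theorem 2. If $r=0$, then $\nu_\emptyset=2\sin(\pi/(2\lambda))$. If $r\ge1$, cut each axis into $\lfloor r^{1/d}\rfloor$ nearly equal parts and place one terminal in each cell. Then $\nu_{\mathcal S}^{-2}=O(\lambda^d\mathcal R)$, where $\mathcal R$ is the largest effective resistance within a cell. It is $O(\lambda)$ for $d=1$ and $O(\log\lambda)$ for $d=2$ [18]. In any dimension it is bounded if $\lambda$ is. ∎

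Thus one responsive bus can suffice for stability [1], but size-independent damping of a lattice requires terminals or reserves at a fixed fraction of its buses.

### B. Worst-Case Networks

Applying Theorem 1 to a chain and combining it with Theorems 2 and 3 gives the following.

**Corollary 2.** *Fix $\mu$, and consider the best $\zeta$ achievable without terminals. For large $n$, its infimum over all connected $n$-bus networks lies between $c_0\mu/\log n$ and $3\mu/\log n$. As $\kappa\to\infty$, its infimum over all connected networks with $\nu_{\max}/\nu_\emptyset\le\kappa$ is $(\frac\pi2+o(1))\Delta/\log\kappa$.*

### C. Identical PD Dual-Port Controls

Let $Z=0$ and $m_i=1+\mu/(1+\tau s)$ at every bus. For a mode with natural frequency $\nu_0$, choose $\nu\in[\nu_0/\sqrt2,\nu_0]$ with $\nu^2\Re m_i(\mathrm j\nu)=\nu_0^2$. The gain at this frequency shows that

$$2\zeta\le|\Im m_i(\mathrm j\nu)|\le\mu\min\{\tau\nu,1/(\tau\nu)\}.$$

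Multiplying the bounds for the slowest and the fastest mode yields $\zeta\le\mu\sqrt{\nu_\emptyset/\nu_{\max}}$ for every $\tau$. On a chain this is $O(\mu/\sqrt n)$, whereas the optimum has order $\mu/\log n$.

### D. Damper Windings and Governors

In the model of [1], a damper constant $\gamma$ and a governor $g_{\rm gen}$ replace the term $1$ in (1) by $(1-g_{\rm gen}(s)/s)/(1+\gamma s)$. Use units in which the inertias and susceptances of the block are one. The proof of Theorem 1 uses Condition 1 only inside the block, and only for small $|s|$ with $\Re s\ge(\log\ell)/\ell$. Hence (4) remains valid, for a larger $\ell_0$, if the damper constants in the block have a fixed bound and $\|g_{\rm gen}\|_\infty\le1/\ell$ there.

### E. Wide-Area Control

Suppose that $m$ may be a full matrix and that the buffer bound is imposed on $M^{1/2}(m-I)M^{-1/2}$. Let $Z=0$, $T=(M^{-1}L)^{1/2}$, and $m=I+\mu T(T+sI)^{-1}$. At $s=\mathrm j\nu$, a mode with natural frequency $t\nu$ has the inverse gain

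$$\big|t-t^{-1}-\mu/(t+\mathrm j)\big|.$$

The imaginary part is at least $\mu/5$ for $t\in[\frac12,2]$, and the real part has modulus at least one otherwise. Thus $\zeta\ge\mu/10$ on every network. In this sense, the logarithm is the cost of using only local measurements.

## VI. Conclusion

Within the linearized model, local converters with bounded buffers achieve an effective damping ratio of order $\mu/\log n$ on every network, and they cannot do better on lattices. A sparse DC network with a terminal at every bus achieves a constant.

These results have several restrictions. The measure $\zeta$ is defined by a gain, and we make no claim about the damping ratios of individual poles. The constants $c_0$, $\ell_0$, and $\kappa_0$ have not been optimized, and the asymptotic formulas converge slowly. Theorem 1 assumes a uniform block and $\mu<1$. The DC designs do not constrain conductances, cable lengths, or converter ratings. Whether nonlinear or time-varying local controls can exceed (4) remains open.

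## Appendix

Throughout, $\langle u,v\rangle=u^*Mv$, $\|u\|^2=\langle u,u\rangle$, and $\|\nabla u\|^2=u^*Lu$. We write $A(s)=s^2Mm(s)+sZ(s)+L$, so that $H=sA^{-1}$.

### A. Preliminary Results

Consider a passive design and a frequency $\nu>0$. Write $m(\mathrm j\nu)=R-\mathrm jD$ with real diagonal $R$ and $D\succeq0$. Put $X=M^{-1}L/\nu^2$ and $W=M^{-1}Z/\nu$, which are self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle$. For $u\in\mathbb C^n$, let

$$q=\nu^{-2}M^{-1}A(\mathrm j\nu)u=(X-R+\mathrm jD+\mathrm jW)u. \tag{6}$$

The imaginary and real parts of $\langle u,q\rangle$ give

$$\langle u,(D+W)u\rangle\le\|u\|\|q\|,\qquad |\langle u,(X-R)u\rangle|\le\|u\|\|q\|. \tag{7}$$

**Lemma 1.** *If a passive design satisfies $\langle u,Xu\rangle^{1/2}\le Q_0\|q\|$ for all $\nu>0$ and all $u$, then $Q\le Q_0$, and $A(s)$ is invertible for $\Re s\ge0$, $s\neq0$. At any given $\nu$, a bound $\|u\|\le K\|q\|$ with $K\ge1$ implies this inequality with $Q_0=2K$.*

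*Proof.* For $\Re s>0$, the Hermitian part of $A(s)/s$ is positive definite. If $s=\mathrm j\nu$ and $q=0$, then $Xu=0$. So $u$ is constant, $Wu=0$, and (6) gives $u=0$. The rational matrix $L^{1/2}HM^{1/2}$ therefore has no pole with $\Re s>0$. By hypothesis it is bounded by $Q_0$ on the imaginary axis, and the maximum principle applies. The last claim follows from (7) and $R\preceq2I$. ∎

We use the following case of [16, Thm. 1.1]: for every Laplacian $Z_0$ on $r$ vertices, there is a Laplacian $Z$ with at most $2r$ edges such that $Z_0\preceq Z\preceq36Z_0$.

**Lemma 2.** *For every network and every $\mathcal S$, there is a Laplacian $Z$ on $\mathcal S$ with at most $2|\mathcal S|$ edges and the following property. If a passive design with this $Z$ has $R\succeq\underline m I$ at a frequency with $\nu^2\le\underline m\nu_{\mathcal S}^2/8$, where $0<\underline m\le1$, then $\|u\|\le K\|q\|$ for all $u$. The constant $K$ depends only on $\underline m$.*

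*Proof.* Suppose first that $\mathcal S\neq\emptyset$. Let $Ey$ be the vector that equals $y$ on $\mathcal S$ and satisfies $(LEy)_i=0$ for $i\notin\mathcal S$. The matrix $E$ is nonnegative with unit row sums, and $L_{\mathcal S}=E^\top LE$ is the Kron-reduced Laplacian [19]. With $\hat M=\operatorname{diag}(E^\top M\mathbf 1)$, Jensen's inequality gives $\|Ey\|^2\le y^*\hat My$. Set $T=(\hat M^{-1}L_{\mathcal S})^{1/2}$ and

$$Z_0=\hat MT=\frac1{2\sqrt\pi}\int_0^\infty\hat M\big(I-e^{-t\hat M^{-1}L_{\mathcal S}}\big)t^{-3/2}\,dt.$$

The integrand is symmetric, has zero row sums, and has nonpositive off-diagonal entries. Hence $Z_0$ is a Laplacian. Let $Z$ be its sparse approximation.

Write $u=Ey+u_0$, where $u_0$ vanishes on $\mathcal S$. Pairing (6) with $u_0$ and using $\langle u_0,Xu\rangle=\langle u_0,Xu_0\rangle\ge8\|u_0\|^2/\underline m$ gives

$$\|u_0\|\le\tfrac18\underline m\,(2\|u\|+\|q\|). \tag{8}$$

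Split $y=y_-+y_+$ into the spectral parts of $T$ with eigenvalues below $\nu$ and at least $\nu$. Put $g=Ey_-$ and $P=\|u\|\|q\|$. By (7), $y^*Z_0y\le y^*Zy\le\nu P$. Consequently,

$$\|Ey_+\|^2\le P,\qquad |\langle g,Xu\rangle|=\frac{y_-^*\hat MT^2y_-}{\nu^2}\le P,\qquad |\langle g,Wu\rangle|=\frac{|y_-^*Zy|}{\nu}\le6P,$$

where the last bound uses the Cauchy–Schwarz inequality and $Z\preceq36Z_0$. Pairing (6) with $g$ now gives $|\langle g,mu\rangle|\le7P+\|g\|\|q\|$. For $e=u-g$, we obtain

$$\underline m\|u\|^2\le|\langle u,mu\rangle|\le7P+(\|u\|+\|e\|)\|q\|+2\|e\|\|u\|,$$

$$\|e\|\le\tfrac14\underline m\|u\|+\tfrac18\|q\|+\sqrt P.$$

For $\|q\|\le1$, these imply $\frac12\underline m\|u\|^2\le C(1+\|u\|^{3/2})$ with an absolute constant $C$. The claim follows by homogeneity.

If $\mathcal S=\emptyset$, take $Z=0$, let $g$ be the projection of $u$ onto the constants, and put $u_0=u-g$. Then (8) holds and $\langle g,Xu\rangle=0$, so the same estimates apply. ∎

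### B. Proof of the Main Results

**Proof of Theorem 1.** Choose units in which the inertias and susceptances of the block are one. Fix $\epsilon\in(0,\frac12)$ so small that

$$(1-\epsilon)^2\theta>c_+-(1-\epsilon)c_-+4\epsilon. \tag{9}$$

Put $\Lambda=\log\ell$, $Q_0=\Lambda/(\pi\theta)$, $N=\lfloor\ell/4\rfloor$, and $\eta=\Lambda/\ell$. Suppose that $Q\le Q_0$. We derive a contradiction for large $\ell$. The constants $C$ and the terms $o(1)$ depend only on $\mu,d,\theta,\epsilon$.

We consider $s=\eta+z$ with $\Re z\ge0$ and $|z|\le\epsilon$. Apart from finitely many such $s$, the matrix $A(s)$ is finite and invertible, and (3) gives

$$|s|\,\|\nabla U\|\le Q_0\|M^{-1}A(s)U\|\qquad\text{for all }U\in\mathbb C^n. \tag{10}$$

Let $u(s)=A(s)^{-1}e_0$ be the response to a unit input at the center of the block. We study it on the shell $\Sigma=\{x:N\le|x|_\infty\le N+1\}$.

*Step 1: A small gain forces spatial decay.* We adapt the argument of Combes and Thomas [20]. Choose a smooth $\psi$ on $[0,\infty)$ with $0\le\psi'\le1$ that vanishes near $0$ and equals $1-\epsilon$ on $[1,\infty)$. Put $\rho_x=N\psi(|x|_2/N)$ in the block and $\rho=(1-\epsilon)N$ at all other buses. Define

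$$a=\frac{(1-\epsilon)|s|}{2Q_0},\qquad U_x=e^{a\rho_x}u_x,\qquad F=AU.$$

Since $\rho$ is constant on the terminals, the weight commutes with $Z$ and $m$. With $\xi_{xy}=e^{a(\rho_x-\rho_y)}-1$, we get

$$F_x=(e_0)_x+\sum_{y\sim x}\xi_{xy}(U_y-U_x)+\Big(\sum_{y\sim x}\xi_{xy}\Big)U_x. \tag{11}$$

In particular, $F$ is supported in $|x|_\infty\le N$, and (10) gives $\|\nabla U\|\le Q_0\|F\|/|s|$.

Let $\chi$ equal one for $|x|_\infty\le3N$, decrease linearly in $|x|_\infty$ to zero at $4N$, and vanish elsewhere. Pair $AU=F$ with $\chi^2U$. Using $\Re m_x\ge1-\mu$ and the identity

$$\chi_x^2U_x-\chi_y^2U_y=\chi_x\chi_y(U_x-U_y)+(\chi_x-\chi_y)(\chi_xU_x+\chi_yU_y),$$

we find

$$(1-\mu)|s|^2\|\chi U\|^2\le\|\nabla U\|^2+\frac CN\|\chi U\|\|\nabla U\|+\|\chi U\|\|F\|.$$

For large $\ell$ we have $N|s|\ge1$ and $Q_0\ge1$. Therefore

$$\|\chi U\|\le CQ_0\|F\|/|s|^2. \tag{12}$$

As a function on $\mathbb R^d$, $\rho$ has gradient of length at most one and second derivatives of size $O(1/N)$. Also $a=o(1)$. Hence

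$$\sum_{y\sim x}\xi_{xy}^2\le(2+o(1))a^2,\qquad\Big|\sum_{y\sim x}\xi_{xy}\Big|\le C\Big(a^2+\frac aN\Big).$$

Apply the Cauchy–Schwarz inequality to the first sum in (11), noting that each line is counted twice. With (12), this gives

$$\begin{aligned}\|F\|&\le1+(2+o(1))a\|\nabla U\|+C(a^2+a/N)\|\chi U\|\\&\le1+\Big(1-\epsilon+o(1)+\frac C{Q_0}+\frac C{N|s|}\Big)\|F\|.\end{aligned}$$

Both $Q_0$ and $N|s|\ge N\eta$ tend to infinity, so $\|F\|\le2/\epsilon$ for large $\ell$. Now (12) yields

$$|u_x(s)|\le\ell^3e^{-a\rho_x}\qquad\text{for }|x|_\infty\le3N. \tag{13}$$

These entries of $u$ are bounded rational functions on the region considered. They have no poles there, and (13) extends to the excluded points. Thus

$$h(z)=\frac1N\log\Big(\ell^{-4}\max_{x\in\Sigma}|u_x(\eta+z)|\Big)$$

is subharmonic, and

$$h(z)\le-\beta|z|,\qquad\beta=\frac{(1-\epsilon)^2}{2Q_0}. \tag{14}$$

*Step 2: Bounds on the real axis.* For real $s$, we have $c_-^2\le m_x(s)\le c_+^2$, so $L+s^2m$ obeys the discrete maximum principle inside the block. Define $k_\pm>0$ by $2\cosh k_\pm-2=c_\pm^2s^2$. Then $k_+\le c_+s$ and $k_-\ge c's$, where $c'=(1-\epsilon)c_-$.

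Each function $e^{\pm k_-x_j}$ is a supersolution, and so is their minimum $e^{-k_-|x|_\infty}$. On $0<|x|_\infty<3N$, compare $\pm u$ with

$$\ell^3\Big(e^{-k_-|x|_\infty}+\sum_{j,\pm}e^{k_-(\pm x_j-3N)}\Big).$$

By (13), this function dominates $|u|$ at the origin and on $|x|_\infty=3N$. Hence $|u|\le(1+2d)\ell^3e^{-k_-N}$ on $\Sigma$, and for large $\ell$,

$$h(z)\le-c'z\qquad(0\le z\le\epsilon). \tag{15}$$

Next, let $v$ solve $(L+s^2m)v=0$ on $|x|_\infty\le N$ with $v=1$ on $|x|_\infty=N+1$. Then $0\le v\le1$. Comparison with the subsolution $\cosh(k_+x_1)/\cosh(k_+(N+1))$ gives $v_0\ge e^{-c_+s(N+1)}$. Green's identity reads

$$v_0=\sum(u_xv_y-v_xu_y),$$

where the sum runs over the lines from $|x|_\infty=N$ to $|y|_\infty=N+1$. It follows that $\max_\Sigma|u|\ge\ell^{-d}e^{-c_+s(N+1)}$ for large $\ell$, and so

$$h(z)\ge-c_+z-C\Lambda/\ell\qquad(0\le z\le\epsilon). \tag{16}$$

*Step 3: Causality.* In the right half of the unit disc, the harmonic measure of the arc at $z$ is

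$$\frac2\pi\arctan\frac{2\Re z}{1-|z|^2}\le\frac4\pi|z|.$$

By squaring, the harmonic measure of the arc of a unit quarter disc is at most $\frac4\pi|z|^2$.

Consider the two quarter discs of radius $\epsilon$ in the right half-plane. By (14) and (15), the subharmonic function $h(z)+c'\Re z$ is nonpositive on their straight sides and at most $\epsilon$ on their arcs. It is therefore at most $2\epsilon^3$ on $|z|=\epsilon^2$. On the half disc of radius $\epsilon^2$, define

$$\Phi(z)=h(z)+c'\Re z+\frac{2\beta}\pi\Re\Big(z\log\frac{\epsilon^2}z\Big).$$

The last term is harmonic and equals $\beta|z|$ on the imaginary axis, so $\Phi\le0$ there by (14). On the arc it is at most $\beta\epsilon^2$, so $\Phi\le3\epsilon^3$ there for large $\ell$. The maximum principle gives $\Phi(z)\le4\epsilon z$ for real $z\in(0,\epsilon^2)$. Take $z=\Lambda^2/\ell$, use (16), and divide by $z$:

$$(1-\epsilon)^2\frac\theta\Lambda\log\frac{\epsilon^2\ell}{\Lambda^2}\le c_+-c'+4\epsilon+\frac C\Lambda.$$

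For large $\ell$, this contradicts (9). Thus $Q>Q_0$, which proves (4). ∎

**Proof of Theorem 2.** Take $Z$ from Lemma 2. Put

$$x_1=\log(\nu_{\max}/\kappa)-\sqrt{\log\kappa},\qquad x_2=\log\nu_{\max}+\sqrt{\log\kappa},\qquad J=x_2-x_1.$$

Let $c(x)$ be affine with $c(x_1)=c_+$ and $c(x_2)=c_-$, and let $w(x)=2c(x)\Delta/J$. At every bus, set

$$m_i(s)=1-\mu+\int_{x_1}^{x_2}\frac{w(x)\,dx}{1+se^{-x}}. \tag{17}$$

Since $\int w=c_+^2-c_-^2=2\mu$, this is an average of the functions $1+\mu(1-\tau s)/(1+\tau s)$. Hence $|m_i-1|\le\mu$ and $R\ge1-\mu$.

Let $K_1^2=8/(1-\mu)$, and consider the band $\nu_{\max}/(K_1\kappa)\le\nu\le K_1\nu_{\max}$. With $y=\log\nu$, we have, uniformly on this band as $\kappa\to\infty$,

$$R=c_-^2+\int_{x_1}^{x_2}\frac{w(x)\,dx}{1+e^{2(y-x)}}=c(y)^2+O(1/J), \tag{18}$$

$$D=\int_{x_1}^{x_2}\frac{w(x)\,dx}{2\cosh(x-y)}=(\pi+o(1))\frac{c(y)\Delta}J. \tag{19}$$

Here we used that $w$ has size $O(1/J)$ and slope $O(1/J^2)$, and that the distance from $y$ to $x_1$ and $x_2$ tends to infinity. Replace $w(x)\,dx$ by finitely many point masses with the same total mass, finely enough that (18) and (19) persist. This gives a passive design.

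On the band, (7) gives $\|u\|\le\|q\|/D$, and hence

$$\langle u,Xu\rangle^{1/2}\le\Big(\frac R{D^2}+\frac1D\Big)^{1/2}\|q\|=(1+o(1))\frac{\log\kappa}{\pi\Delta}\|q\|.$$

Below the band, $\nu^2\le(1-\mu)\nu_{\mathcal S}^2/8$, so Lemma 2 applies. Above the band, $X\preceq\frac18(1-\mu)I$, so (7) gives $\|u\|\le2\|q\|/(1-\mu)$. Both of these bounds are independent of $\kappa$ and of the network. Lemma 1 now yields (5) for large $\kappa$. ∎

**Proof of Theorem 3.** For part 2, give all converters a common constant gain that is large enough for Condition 1. Then $R\succeq I$ and $\nu_{\mathcal S}=\infty$. Lemma 2 applies at every frequency with $\underline m=1$, and Lemma 1 completes the proof.

We turn to part 1, where $Z=0$. The constants $C$ below are absolute.

*Step 1: The design.* Let $P_t=e^{-tM^{-1}L}$ and $p_t(i,j)=(P_t)_{ij}/M_j$. This kernel is symmetric and nonnegative, and $\sum_jM_jp_t(i,j)=1$. Put $\epsilon^2=10^{-5}$ and $\alpha_i=\epsilon^2/(nM_i)$. Define

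$$\Psi_i(p)=\int_0^p\max\{0,\log(\sigma/\alpha_i)\}\,d\sigma,\qquad F_i(t)=\sum_jM_j\Psi_i\big(p_t(i,j)\big).$$

Then $F_i\ge0$ and $F_i(0)=M_i\Psi_i(1/M_i)\le\log(n/\epsilon^2)$.

Write $\bar p_{ij}=\max\{p_t(i,j),\alpha_i\}$ and $I_i(t)=-F_i'(t)$. Summing over lines $\{j,k\}$, we have

$$\begin{aligned}I_i(t)&=\sum b_{jk}\big(p_t(i,j)-p_t(i,k)\big)\big(\log\bar p_{ij}-\log\bar p_{ik}\big)\\&\ge\sum b_{jk}\frac{2(\bar p_{ij}-\bar p_{ik})^2}{\bar p_{ij}+\bar p_{ik}}\ge0.\end{aligned}$$

The inequality holds because truncation does not increase differences and the logarithmic mean is at most the arithmetic mean.

Let $\mathcal T$ be the finite set of integer powers $\tau$ of two with $\nu_\emptyset\le1/\tau\le6\nu_{\max}$. With $\delta=\mu/\log(n/\epsilon^2)$, set

$$m_i(s)=1+\delta\sum_{\tau\in\mathcal T}\frac{F_i(\tau^2)-F_i(4\tau^2)}{1+\tau s}. \tag{20}$$

The numerators are nonnegative and sum to at most $F_i(0)$. Hence (20) is a passive design, with $I\preceq R\preceq2I$ and $D\preceq\frac12I$.

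*Step 2: Entropy production controls gradients.* This step uses a Cauchy–Schwarz argument of the kind applied to harmonic functions in [21]. For $t>0$ and $u\in\mathbb C^n$, write $P_tu=f+g$ with

$$f_j=\sum_iM_i(\bar p_{ij}-\alpha_i)u_i,\qquad g_j=\sum_iM_i\min\{p_t(i,j),\alpha_i\}u_i.$$

Since $\sum_iM_i\bar p_{ij}\le1+\epsilon^2\le2$,

$$|f_j-f_k|^2\le2\sum_iM_i|u_i|^2\,\frac{2(\bar p_{ij}-\bar p_{ik})^2}{\bar p_{ij}+\bar p_{ik}}.$$

Since $\sum_iM_i\alpha_i=\epsilon^2$, we also have $|g_j|^2\le\epsilon^2\sum_iM_ip_t(i,j)|u_i|^2$. Summing over lines and over buses, respectively, gives

$$\|\nabla f\|^2\le2\sum_iM_iI_i(t)|u_i|^2,\qquad\|g\|\le\epsilon\|u\|. \tag{21}$$

*Step 3: Resonant components are damped.* Fix $\nu>0$. Split $u=u_-+u_\circ+u_+$ into the spectral parts of $X$ on $[0,\frac12)$, $[\frac12,4]$, and $(4,\infty)$. We claim that

$$\|u_\circ\|\le C\sqrt{\langle u,Du\rangle/\delta}+\tfrac14\|u\|. \tag{22}$$

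If $u_\circ\neq0$, then $\nu_\emptyset/2\le\nu\le\sqrt2\,\nu_{\max}$, so some $\tau\in\mathcal T$ satisfies $\frac14\le\tau\nu<\frac12$. By (20),

$$D_{ii}\ge\frac4{17}\,\delta\int_{\tau^2}^{4\tau^2}I_i(t)\,dt.$$

The interval of integration has length at least $3/(16\nu^2)$. It therefore contains a time $t$ with

$$\sum_iM_iI_i(t)|u_i|^2\le C\nu^2\langle u,Du\rangle/\delta.$$

Because $t\nu^2\le1$, the operator $P_t$ is at least $e^{-4}$ on the middle spectral subspace. The projection of $f$ onto this subspace has norm at most $\sqrt2\|\nabla f\|/\nu$. Thus

$$\|u_\circ\|\le e^4\big(\sqrt2\|\nabla f\|/\nu+\|g\|\big).$$

Together with (21) and $e^4\epsilon<\frac14$, this proves (22).

*Step 4: The remaining components.* Put $v=u_+-u_-$. Since $X-R$ is self-adjoint,

$$\Re\langle v,(X-R)(u_++u_-)\rangle=\langle u_+,(X-R)u_+\rangle+\langle u_-,(R-X)u_-\rangle\ge\tfrac12\|v\|^2.$$

Moreover, $\langle v,Xu_\circ\rangle=0$ and

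$$|\langle v,Ru_\circ\rangle|=|\langle v,(R-\tfrac32I)u_\circ\rangle|\le\tfrac12\|v\|\|u_\circ\|.$$

Pairing (6) with $v$ gives $\|v\|\le\|u_\circ\|+2\|Du\|+2\|q\|$. By (7), $\|Du\|^2\le\langle u,Du\rangle\le\|u\|\|q\|$. Using (22) and $\delta\le1$, we conclude that

$$\|u\|\le\|u_\circ\|+\|v\|\le\tfrac12\|u\|+C\sqrt{\|u\|\|q\|/\delta}+2\|q\|.$$

Hence $\|u\|\le C\|q\|/\delta$ at every frequency. Lemma 1 gives $\zeta\ge\delta/C$, and $\log(n/\epsilon^2)\le C\log n$ for $n\ge2$. ∎
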